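\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mh}{\widehat m}
\newcommand{\yma}{\widetilde y_{MA}}
\newcommand{\yb}{\overline y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\bz}{\mathbf z}

\title{When does model-assisted local linear estimation with associated kernels need a ridge?\\ Exact moment indices and critical bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

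\begin{abstract}
Model-assisted local linear estimators of a population mean are defined with a small ridge. Gamma, beta and Gaussian kernels give positive weight to every observation, so the fit exists without it. We ask whether the ridge then serves any purpose. For a random auxiliary variable on $[0,1]$, we determine exactly which moments the unridged estimator has. With the gamma or beta kernel, sample size $n$ and bandwidth $h$, the $p$th moment is finite if and only if $p<1+(n-2)\min(1,2h)$. We then find an explicit critical bandwidth, which depends on the kernel, the auxiliary density and the exponential order of the ridge. Above it the unconditional mean squared error attains the Godambe--Joshi bound. Below it the error is infinite or exponentially large, and we compute the exponent. For a uniform auxiliary variable and no ridge, the critical bandwidth is $1/(2n)$ for the gamma and beta kernels and about $0.319/\sqrt n$ for the Gaussian kernel. The failure is caused by rare populations: conditionally on the auxiliary values, the bound is attained in probability on both sides of the critical constant.
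\end{abstract}

\section{Introduction}\label{sec:intro}

Model-assisted estimators use a regression on auxiliary information to lower the variance of the Horvitz--Thompson estimator \citep{SSW}. \citet{BO} took this regression to be a local polynomial with a symmetric, compactly supported kernel. For a population of size $N$, they proved that the estimator attains the lower bound of \citet{GJ}, hereafter the GJ bound, when $Nh^2/\log\log N\to\infty$. \citet{SD} extended the local linear version to associated kernels, with emphasis on the gamma kernel. For general learners, \citet{An} obtain the GJ bound by cross-fitting, under the assumption that the prediction errors are uniformly bounded.

Local linear predictions are not bounded. Adapting a device of \citet{Fan}, both \citet{BO} and \citet{SD} add a ridge $\delta/N^2$ to the normal equations. For compactly supported kernels some such device is needed: a window may contain only two nearly coincident points, and the unconditional variance is then infinite \citep{SG}.

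For kernels that are positive throughout the support, earlier work suggests that the ridge can be dropped. \citet{SG} found that Gaussian weights behave better in finite samples, and \citet{IO} proved a similar contrast for local polynomial density estimators. \citet{HM}, whose question is the closest to ours, gave necessary and sufficient conditions on a shrinkage parameter for the classical mean squared error formula of the smoother. They showed that many infinitely supported kernels, the Gaussian included, achieve first-order optimal performance without shrinkage; see also \citet{CHT}. \citet{Chen} recommended gamma and beta kernels for their finite variance and their resistance to sparse designs. To our knowledge, this literature gives neither the exact range of finite moments nor the bandwidth at which an unridged fit breaks down.

We determine both, for a class that contains the Gaussian, gamma and beta kernels. Theorem~\ref{thm:index} gives the exact moment index in finite samples. It shows that the finite variance of the gamma and beta smoothers, which always holds conditionally on the design points, holds unconditionally only above an explicit bandwidth. Theorem~\ref{thm:critical} locates the breakdown with its exact constant, for no ridge and for every exponentially small ridge. The breakdown occurs when the kernel variance is of order $1/n$, just outside the range of \citet{BO}. Theorem~\ref{thm:rate} gives the exponential growth rate of the moments, and Theorem~\ref{thm:design} shows that typical populations are not affected.

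Section~\ref{sec:main} presents the estimator and these results. Section~\ref{sec:illus} evaluates the constants, Section~\ref{sec:conc} concludes, and the Appendix contains the technical proofs.

\section{Model-assisted estimation with a small or vanishing ridge}\label{sec:main}

A sample $s$ of fixed size $n$, with $3\le n<N$, is drawn from $U=\{1,\dots,N\}$. Unit $j$ has membership indicator $\one_j$ and inclusion probability $\pi_j$. The target is $\yb=N^{-1}\sum_{j\in U}y_j$, and the superpopulation model is
\[
y_j=m(x_j)+\epsilon_j,\qquad \E(\epsilon_j\mid x_j)=0,\qquad \operatorname{Var}(\epsilon_j\mid x_j)=\sigma^2(x_j).
\]
The symbols $\Pp$ and $\E$ refer to the joint law of the auxiliary values, the errors and the sample. The subscript ``des'' refers to the sampling design alone.

\subsection{Method}

An associated kernel is a family of probability densities $K_{x,h}$ whose support contains $x$, and whose mean and variance tend to $x$ and $0$ as $h\to0$. We use the following subclass, built on the quasi-likelihood of \citet{Wed}.

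\begin{definition}
An associated kernel is a \emph{deviance kernel} on $[0,1]$ if, for $x\in[0,1]$ and $t\in(0,1)$,
\[
K_{x,h}(t)=K_{x,h}(x)\,k_x(t),\qquad k_x(t)=e^{-D(x,t)/\beta},\qquad D(x,t)=\int_x^t\frac{u-x}{V(u)}\,du .
\]
Here $\beta=\beta(h)>0$, and $V\in C^2[0,1]$ is positive on $(0,1)$, with at most simple zeros at $0$ and $1$.
\end{definition}

Note that $k_x\le1$ and $V(u)\ge cu(1-u)$ for some $c>0$. Put
\[
\kappa_0=\lim_{u\downarrow0}\frac{u}{V(u)},\qquad \kappa_1=\lim_{u\uparrow1}\frac{1-u}{V(u)},\qquad
\kappa(x)=\max\{\kappa_0x,\kappa_1(1-x)\},\qquad \kappa=\max(\kappa_0,\kappa_1).
\]
The function $1/V(u)-\kappa_0/u-\kappa_1/(1-u)$ is bounded. Integration therefore gives, uniformly in $x$ and $t$,
\begin{equation}\label{eq:D}
D(x,t)=-\kappa_0x\log t-\kappa_1(1-x)\log(1-t)+O(1).
\end{equation}

For a target $x$, let $w_i=K_{x,h}(x_i)/\pi_i$ and $S_l=\sum_{i\in s}w_i(x_i-x)^l$. Adding a ridge $d\ge0$ to the diagonal of the local normal equations gives the fit
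\begin{equation}\label{eq:fit}
\mh_s(x)=\sum_{i\in s}\ell_i(x)y_i,\qquad \ell_i(x)=\frac{w_i\{S_2+d-S_1(x_i-x)\}}{\Delta},\qquad \Delta=(S_0+d)(S_2+d)-S_1^2 .
\end{equation}
The model-assisted estimator is
\[
\yma=\frac1N\sum_{j\in U}\mh_s(x_j)+\frac1N\sum_{j\in s}\frac{y_j-\mh_s(x_j)}{\pi_j}.
\]
The choice $d=\delta/N^2$ is that of \citet{SD}. We assume the following.

\begin{description}
\item[A1] The pairs $(x_j,\epsilon_j)$ are independent and identically distributed. The density $f$ of $x_j$ is supported on $[0,1]$, where $0<f_0\le f\le f_1<\infty$. The errors are bounded, $\sigma^2$ is bounded away from zero, and $m$ is Lipschitz.
\item[A2] The sample is independent of these pairs, and $\min_j\pi_j\ge\lambda>0$.
\item[A3] $K_{x,h}$ is a deviance kernel on $[0,1]$.
\end{description}

\begin{theorem}\label{thm:index}
Assume A1--A3, let $d=0$, and fix $N$, $n$, $h$ and $p\ge1$. With the convention $2\beta/0=\infty$, for every $x\in(0,1)$,
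\[
\E|\mh_s(x)-m(x)|^p<\infty\iff p<\alpha(x):=1+(n-2)\min\{1,2\beta/\kappa(x)\}.
\]
Moreover,
\[
\E|\yma-\yb|^p<\infty\iff p<\alpha:=1+(n-2)\min\{1,2\beta/\kappa\}.
\]
In particular, $\yma$ has finite mean squared error if and only if $n\ge4$ and $2(n-2)\beta>\kappa$.
\end{theorem}

The proof is in the Appendix.

\begin{example}\label{ex}
The following are deviance kernels.
\begin{enumerate}
\item \emph{Gaussian kernel}, $K_{x,h}(t)\propto\exp\{-(t-x)^2/(2h^2)\}$. Here $V=1$, $\beta=h^2$ and $\kappa=0$, so $\alpha=n-1$ for every $h$.
\item \emph{Gamma kernel}, $K_{x,h}(t)\propto t^{x/h}e^{-t/h}$. Here $V(u)=u$, $\beta=h$ and $\kappa(x)=x$. For $n\ge4$, the smoother has infinite variance at $x$ exactly when $x\ge2(n-2)h$.
\item \emph{Beta kernel}, $K_{x,h}(t)\propto t^{x/h}(1-t)^{(1-x)/h}$. Here $V(u)=u(1-u)$, $\beta=h$ and $\kappa(x)=\max(x,1-x)$.
\end{enumerate}
The last two kernels lose moments because they vanish at an endpoint. Observations near that endpoint carry almost no weight, so they cannot stabilize a line through two nearly coincident points.
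\end{example}

\subsection{Assumptions}

We now let $N\to\infty$, keeping the model, $V$ and $\lambda$ fixed. Note that $n\ge\lambda N$.

\begin{description}
\item[B1] $\beta\to0$ and $\operatorname{Var}_{\rm des}(\sum_{j\in s}\pi_j^{-1})=O(N)$.
\item[B2] $\int_0^1K_{x,h}(t)\,dt$ is bounded away from zero, uniformly in $x\in[0,1]$ and in small $\beta$.
\item[B3] $d=\delta N^{-2}e^{-\rho/\beta}$ for fixed $\delta>0$ and $\rho\in[0,\infty]$.
\end{description}

\begin{remark}
In B3, $\rho=0$ is the usual ridge and $\rho=\infty$ is no ridge. The kernels of Example~\ref{ex} satisfy B2. The variance in B1 vanishes under simple random sampling without replacement. More generally, the variance condition follows from the usual bound $\max_{i\ne j}|\pi_{ij}-\pi_i\pi_j|=O(1/n)$ on the joint inclusion probabilities. We need no conditions of order three or four. On the other hand, A2 excludes designs that depend on the $x_j$.
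\end{remark}

\begin{remark}
The design-based theorems of \citet{SD} place no lower bound on $h$, but one is needed even when $\rho=0$. For the Gaussian kernel and fixed $N$, as $h\to0$ the fit tends to $y_j$ at sampled units and to $0$ at the others. Hence $\yma\to N^{-1}\sum_{j\in s}y_j$.
\end{remark}

Let $X$ have density $f$, and put $H_x(r)=\Pp\{D(x,X)\ge r\}$. With $r$ always finite, define
\begin{equation}\label{eq:tauc}
\tau_c(\rho)=\sup_{x\in[0,1]}\ \sup_{0<r\le\rho}\frac{r}{-2\log H_x(r)},\qquad
\Psi(\tau,\rho)=\sup_{x\in[0,1]}\ \sup_{0\le r\le\rho}\Big\{\frac r{2\tau}+\log H_x(r)\Big\},
\end{equation}
where $\tau_c(0)=0$. For $\tau>0$ we have $\Psi(\tau,\rho)\ge0$, with equality exactly when $\tau\ge\tau_c(\rho)$. If $\rho>0$, then $0<\tau_c(\rho)<\infty$; see Remark~\ref{rem:finite}.

These quantities come from one type of sample. With probability $H_x(r)^{n-2}$, all but two given points have relative weight at most $e^{-r/\beta}$ at $x$. The remaining pair then determines the fit, as long as its gap $g$ exceeds about $e^{-r/(2\beta)}$. Such a gap has probability of order $g$ and produces a squared error of order $g^{-2}$. The ridge prevents this when $r>\rho$. The results below show that no other type of sample is worse on the exponential scale.

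For the proofs, let $\yb^{\circ}$ be the estimator obtained from $\yma$ on replacing $\mh_s$ by $m$. With $a_j=1-\one_j/\pi_j$,
\[
T:=N(\yma-\yb)=\sum_{j\in U}a_j\{\mh_s(x_j)-y_j\},\qquad T^\circ:=N(\yb^\circ-\yb)=-\sum_{j\in U}a_j\epsilon_j .
\]
We also write $s_j=s\setminus\{j\}$ and
\begin{gather*}
Y_{ij}=\frac{w_iw_j|x_i-x_j|}{\Delta},\qquad \Lambda_s(x)=2+\sum_{i\ne j\in s}|x-x_i|Y_{ij},\qquad \Lambda_j=\Lambda_{s_j}(x_j),\\
\omega(x)=\beta+\sqrt{\beta V(x)},\qquad L=\log n,\qquad \cB=\{x\in[0,1]:n\omega(x)<L^2\}.
\end{gather*}
Thus $\omega$ is the local width of the kernel, and $\cB$ is the region where it covers few points. Given $s$, the point $x_j$ is independent of the data in $s_j$. Step~1 of the Appendix shows that
\begin{equation}\label{eq:env}
|\mh_s(x_j)|\le C\Lambda_j\qquad(j\in U).
\end{equation}
Throughout, $c$ and $C$ are positive constants that may change from line to line.

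\subsection{Asymptotic properties}

Write $\mathrm{MISE}=\E\int_0^1(\mh_s-m)^2f$ for the unconditional integrated error of the smoother.

\begin{theorem}\label{thm:critical}
Assume A1--A3 and B1--B3.
\begin{enumerate}
\item[\rm(i)] If $\liminf n\beta>\tau_c(\rho)$, then $\mathrm{MISE}\to0$ and the GJ bound is attained:
\[
n\,\E(\yma-\yb)^2=\frac n{N^2}\sum_{j\in U}\frac{1-\pi_j}{\pi_j}\,\E\sigma^2(x_j)+o(1).
\]
\item[\rm(ii)] If $\limsup n\beta<\tau_c(\rho)$, then $\E(\yma-\yb)^2$ and $\mathrm{MISE}$ both exceed $e^{cn}$ for some $c>0$ and all large $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (ii), apply Lemma~\ref{lem:lower} with $p=2$ and $\limsup n\beta<\tau<\tau_c(\rho)$.

For (i), note that $\E(T^\circ)^2=\sum_j(\pi_j^{-1}-1)\E\sigma^2(x_j)=O(n)$. It therefore suffices to prove $\E(T-T^\circ)^2=o(n)$. Let $\varphi_s$ be the bounded function of Lemma~\ref{lem:stab}, and write
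\begin{equation}\label{eq:split}
T-T^\circ=\sum_{j\in U}a_j\varphi_s(x_j)+W,\qquad W=\sum_{j\in U}a_j\{\mh_s(x_j)-m(x_j)-\varphi_s(x_j)\}.
\end{equation}
By that lemma, the first sum has second moment $o(n)$.

Let $\Omega$ be the event that all the events $\cG_{s_j}(x_j)$ of Lemma~\ref{lem:good} occur and that at most $L^6$ population values lie in $\cB$. By that lemma, $\cB$ has length at most $CL^4/n$. Chernoff's inequality and a union bound then give $\Pp(\Omega^c)\le e^{-cL^2}$.

Choose $\tau'>\tau_c(\rho)$ and $p>2$ with $(p-1)\tau'<\liminf n\beta$. Then $\Psi(\tau',\rho)=0$, so \eqref{eq:env} and Lemma~\ref{lem:upper}(i) give $\E|W|^p\le n^C$. By H\"older's inequality, $\E(W^2;\Omega^c)\to0$.

On $\Omega$, each term of $W$ with $x_j\notin\cB$ is $O(1/n)$ by \eqref{eq:reg}. Hence
\begin{equation}\label{eq:W}
|W|\le C+C\sum_{j:\,x_j\in\cB}\Lambda_j\qquad\text{on }\Omega .
\end{equation}
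Lemmas~\ref{lem:upper}(ii) and \ref{lem:good}(ii), with the Cauchy--Schwarz inequality, give
\begin{equation}\label{eq:bd}
\E\{\Lambda_{s_j}(x)^2;\cG_{s_j}(x)\mid s\}\le n^{1/2}L^C\qquad(x\in\cB).
\end{equation}
Therefore $\E(W^2;\Omega)\le C+CL^6\cdot N(L^4/n)\cdot n^{1/2}L^C=o(n)$.

For the MISE, the contribution of $\cG_s(x)^c$ tends to zero by the same use of H\"older's inequality. That of $\cG_s(x)$ is $O(\beta+L^{-2})$ outside $\cB$ by \eqref{eq:reg}, and $O(n^{-1/2}L^C)$ on $\cB$ by \eqref{eq:bd}.
\end{proof}

The next result gives the exact growth rate. It shows that the $p$th moment has critical constant $(p-1)\tau_c(\rho)$.

\begin{theorem}\label{thm:rate}
Assume A1--A3, B1--B3 and $n\beta\to\tau\in(0,\infty)$. Let $p>1$ and $\tau_p=\tau/(p-1)$. If $\rho=\infty$, suppose that $\tau_p\ne\kappa/2$. Then
\[
\lim_{N\to\infty}\frac1n\log\E|\yma-\yb|^p=\Psi(\tau_p,\rho)\in[0,\infty].
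\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. If $\kappa>0$, then \eqref{eq:D} gives $ce^{-r/\kappa}\le\sup_xH_x(r)\le Ce^{-r/\kappa}$. If $\kappa=0$, then $D$ is bounded. Thus $\Psi(\tau_p,\infty)=\infty$ when $\tau_p<\kappa/2$, and that case is complete.

In the remaining cases, $\Psi(\tau',\rho)$ is finite for $\tau'$ near $\tau_p$. Being convex in $1/\tau'$, it is continuous there. For such $\tau'<\tau_p$, \eqref{eq:env} and Lemma~\ref{lem:upper}(i) give $\E|T|^p\le n^Ce^{n\Psi(\tau',\rho)}$. Now let $\tau'\uparrow\tau_p$.
\end{proof}

Theorems~\ref{thm:index}--\ref{thm:rate} average over the auxiliary values, as \citet{SG} do. In contrast, \citet{BO} and \citet{SD} hold these values fixed. In that sense no ridge is needed on either side of the critical constant.

\begin{theorem}\label{thm:design}
Assume A1--A3, B1--B3 and $\liminf n\beta>0$. For every $\rho\in[0,\infty]$, $n\E_{\rm des}(\yma-\yb^\circ)^2\to0$ in probability, and
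\[
n\,\E\{(\yma-\yb)^2\mid x_1,\dots,x_N\}=\frac n{N^2}\sum_{j\in U}\frac{1-\pi_j}{\pi_j}\,\sigma^2(x_j)+o_{\Pp}(1).
\]
\end{theorem}

\begin{proof}
Let $\Xi$ be the event that all population values are at least $N^{-3}$ apart, and that those within $L^5/n$ of $\cB$ are at least $1/(nL^6)$ apart. By Lemma~\ref{lem:good}, this neighbourhood of $\cB$ has length $O(L^5/n)$. A union bound over pairs gives $\Pp(\Xi^c)=O(1/L)$.

On $\Xi$, the first inequality in \eqref{eq:cap} gives $|W|\le n^C$. On $\Xi\cap\Omega$, together with Lemma~\ref{lem:good}(ii) and \eqref{eq:W}, it gives $|W|\le L^C$. The bound on $\Pp(\Omega^c)$, inequality \eqref{eq:W} and Lemma~\ref{lem:stab} require only $\liminf n\beta>0$. Hence \eqref{eq:split} yields $\E\{(T-T^\circ)^2;\Xi\}=o(n)$. Since $\Xi$ depends only on $x_1,\dots,x_N$, both claims follow from the Markov and Cauchy--Schwarz inequalities.
\end{proof}

\section{Explicit constants and illustration}\label{sec:illus}

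The simulations of \citet{SD} use a uniform auxiliary variable. In this case \eqref{eq:tauc} can be evaluated.

\begin{corollary}\label{cor}
Let $f=1$. For the gamma and beta kernels, $\tau_c(\rho)=1/2$ for every $\rho\in(0,\infty]$. For the Gaussian kernel and $\rho>0$,
\[
\tau_c(\rho)=\sup\Big\{\frac{u^2}{-4\log(1-u)}:\ 0<u<1,\ u^2\le2\rho\Big\},\qquad \tau_c(\infty)=0.1018\ldots
\]
\end{corollary}

\begin{proof}
For the Gaussian kernel, $H_x(u^2/2)=\Pp(|X-x|\ge u)\le(1-u)_+$, with equality at $x=0$. The unconstrained maximum is attained near $u=0.715$.

For the beta kernel, $D(x,t)=x\log(x/t)+(1-x)\log\{(1-x)/(1-t)\}$. We claim that $H_x(r)\le e^{-r}$. Equality holds for $x\in\{0,1\}$. Otherwise we use the usual identity for Chernoff information. Let $t_-<x<t_+$ solve $D(x,t)=r$, and choose $\theta\in(0,1)$ with $\operatorname{logit}x=\theta\operatorname{logit}t_-+(1-\theta)\operatorname{logit}t_+$. Then
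\[
e^{-r}=e^{-\theta D(x,t_-)-(1-\theta)D(x,t_+)}=t_-^\theta t_+^{1-\theta}+(1-t_-)^\theta(1-t_+)^{1-\theta}\ge t_-+1-t_+=H_x(r).
\]
Hence $\tau_c(\rho)=1/2$.

The gamma kernel has a larger $V$, hence a smaller $D$, so $\tau_c(\rho)\le1/2$. Equality follows from $H_0(r)=1-r$ on letting $r\downarrow0$.
\end{proof}

\begin{remark}\label{rem:finite}
For any deviance kernel, $D$ is at most $C$ times the function $D$ of the beta kernel. Under A1, the preceding proof thus gives
\[
H_x(r)\le\min\{f_1e^{-r/C},\,1-f_0(1-e^{-r/C})\}\le e^{-cr},
\]
so $\tau_c(\rho)<\infty$. Also $\tau_c(\rho)>0$ for $\rho>0$, because $H_x(r)>0$ for small $r$.
\end{remark}

Consider the gamma kernel with uniform $f$ and $nh\to\tau\in(0,\infty)$. If $\tau>1/2$, no ridge is needed. If $\tau<1/2$, the unridged estimator eventually has infinite mean squared error, every ridge with $\rho>0$ fails, and the ridge $\delta/N^2$ attains the GJ bound.

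Other densities can produce an intermediate range. If $f$ is continuous at $0$, taking $x=0$ and $r\downarrow0$ in \eqref{eq:tauc} gives $\tau_c(\infty)\ge1/\{2f(0)\}$ for the gamma kernel. When $f(0)<1$ and $1/2<\tau<\tau_c(\infty)$, the unridged mean squared error is finite but exponentially large.

Table~\ref{tab} evaluates the formulas at the sample sizes used by \citet{SD}. The fourth moment is included because it governs the variability of a Monte Carlo estimate of the unconditional mean squared error.

\begin{table}[ht]
\centering
\caption{Critical bandwidths $h$ for $f=1$ and $d=0$, computed from the theorems and not by simulation. The gamma and beta values, $(p-1)/\{2(n-2)\}$, are exact limits for the existence of the moment. The Gaussian values, $\{(p-1)\tau_c(\infty)/n\}^{1/2}$, are asymptotic limits for exponential growth.}\label{tab}
\medskip
\begin{tabular}{rcccc}
\toprule
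&\multicolumn{2}{c}{Gamma, beta}&\multicolumn{2}{c}{Gaussian}\\
$n$&$p=2$&$p=4$&$p=2$&$p=4$\\
\midrule
50&0.0104&0.0313&0.045&0.078\\
100&0.0051&0.0153&0.032&0.055\\
300&0.0017&0.0050&0.018&0.032\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

A kernel that is positive at every observation makes the local linear fit well defined, but it does not always make the ridge redundant. For deviance kernels, the ridge can be removed without loss in unconditional mean squared error above the constant $\tau_c(\infty)$, and it cannot be removed below it. The kernel does not appear in the GJ bound, yet it determines this constant and the number of finite moments. The gamma and beta kernels have a smaller moment index than the Gaussian kernel whenever $h<1/2$.

We have not settled efficiency in the borderline case $n\beta\to\tau_c(\rho)$. Designs that depend on the auxiliary values, data-driven bandwidths and several auxiliary variables also remain to be studied.

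\section{Appendix}

We condition on $s$ unless stated otherwise. By A2, this does not change the law of the pairs $(x_j,\epsilon_j)$. The $x_j$ are almost surely distinct and lie in $(0,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:index}]
There are five steps. Steps 1, 2 and 4 hold for every $d\ge0$ and are used again later; Steps 1 and 2 apply to any fixed set of at least three units. Only in Steps 3 and 5 may constants depend on $N$, $n$ and $h$.

\paragraph{Step 1: Representation by pairs.}
We use Jacobi's representation of a least squares line as an average of lines through pairs of points \citep[see][]{Berman}. Expanding \eqref{eq:fit} gives
\begin{equation}\label{eq:Delta}
\Delta=\sum_{i<j}w_iw_j(x_i-x_j)^2+d(S_0+S_2+d)
\end{equation}
and $S_2-S_1(x_i-x)=\sum_jw_j\{(x_i-x_j)^2+(x-x_i)(x_i-x_j)\}$. With $q_{ij}=w_iw_j(x_i-x_j)^2/\Delta$, it follows that
\begin{equation}\label{eq:pairs}
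\ell_i(x)=b_i+(x-x_i)\sum_{j\ne i}\frac{q_{ij}}{x_i-x_j},\qquad b_i=\sum_{j\ne i}q_{ij}+\frac{dw_i}{\Delta}\in[0,1].
\end{equation}
As $\sum_ib_i\le2$, we obtain $\sum_i|\ell_i(x)|\le\Lambda_s(x)$. From $\Delta\ge w_iw_j(x_i-x_j)^2+dw_i$ we also obtain
\begin{equation}\label{eq:cap}
Y_{ij}\le|x_i-x_j|^{-1},\qquad Y_{ij}\le(w_j/d)^{1/2}.
\end{equation}

Now take $x=x_j$ with $j\in s$. Subtracting the normal equations for $s$ and $s_j$ gives
\begin{equation}\label{eq:loo}
\mh_s(x_j)=b_jy_j+(1-b_j)\mh_{s_j}(x_j),\qquad b_j=\ell_j(x_j),
\end{equation}
and \eqref{eq:env} follows. At this target $\Delta\ge w_jS_2$. By the triangle and Cauchy--Schwarz inequalities, $\sum_{i,l}w_iw_l|x-x_i||x_i-x_l|\le2S_0S_2$. Since $k_x\le1=k_x(x)$,
\begin{equation}\label{eq:in}
\Lambda_s(x_j)\le2+2S_0/w_j\le2+2n/\lambda\qquad(j\in s).
\end{equation}

\paragraph{Step 2: A tail inequality.}
For $R>0$, let $\cN_{ij}$ be the event that $x_i$ and $x_j$ both lie within $R$ of $x$. Put
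\[
Q_x(\eta)=\sup_{0<u<1}\Pp\{\lambda k_x(X)(X-u)^2\le\eta^2k_x(u)\}.
\]
We claim that, for every $\eta>0$,
\begin{equation}\label{eq:tail}
\Pp(Y_{ij}>1/\eta,\ \cN_{ij})\le8f_1^2R\,\eta\,Q_x(\eta)^{|s|-2}.
\end{equation}
Suppose that $Y_{ij}>1/\eta$ and $w_j\le w_i$. Then $|x_i-x_j|<\eta$ by \eqref{eq:cap}. For every other $l\in s$ we have $\Delta\ge w_iw_l(x_l-x_i)^2$, so
\[
w_l(x_l-x_i)^2\le\eta\,w_j|x_i-x_j|\le\eta^2w_i .
\]
This implies $\lambda k_x(x_l)(x_l-x_i)^2\le\eta^2k_x(x_i)$. Given $x_i$, the conditions on $x_j$ and on the $x_l$ are independent. Their joint probability is at most $2f_1\eta\,Q_x(\eta)^{|s|-2}$. Integrating over $|x_i-x|\le R$ and adding the case $w_i\le w_j$ proves \eqref{eq:tail}.

\paragraph{Step 3: Existence of moments.}
Let $\nu=\max\{2,\kappa(x)/\beta\}$ and $\eta\le1$. For $t<u$, \eqref{eq:D} gives $k_x(t)/k_x(u)\ge c(t/u)^\nu$. The inequality defining $Q_x(\eta)$, at $X=t$, then forces $(t/u)^\nu(u-t)^2\le C\eta^2$. If $t\ge u/2$, this gives $u-t\le C\eta$. If $t<u/2$, it gives $t\le Cu^{1-2/\nu}\eta^{2/\nu}\le C\eta^{2/\nu}$. The case $t>u$ is symmetric, so $Q_x(\eta)\le C\eta^{2/\nu}$.

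By \eqref{eq:tail} with $R=1$, we get $\Pp(Y_{ij}>1/\eta)\le C\eta^{\alpha(x)}$ uniformly in $x$. Thus $\E\Lambda_s(x)^p$ is finite for $p<\alpha(x)$, and it is bounded in $x$ for $p<\alpha$. This controls $\mh_s(x)$ and the terms of $T$ with $j\notin s$. The other terms are bounded, by \eqref{eq:in}.

\paragraph{Step 4: A lower bound.}
Relabel the units so that $1,2\in s$, and put $g=x_2-x_1$. Fix $q,\zeta\in(0,1)$. Let $\cA(x)$ be the event that
\[
0<g\le(q\zeta/8)^2,\qquad x\ge x_2+\zeta,\qquad q_{12}\ge q\text{ at the target }x,
\]
and that no other sample point lies in $[x_1,x_2+\sqrt g]$. Let $X$ be the auxiliary value of a nonsampled unit. We claim that
\begin{equation}\label{eq:low}
\E|\mh_s(x)-m(x)|^p\ge c\,\E\{g^{-p};\cA(x)\},\qquad \E|T|^p\ge c\,\E\{g^{-p};\cA(X)\},
\end{equation}
where $c$ depends only on $p$, $q$, $\zeta$ and the model.

On $\cA(x)$, formula \eqref{eq:pairs} gives
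\[
\ell_2(x)\ge\frac{q\zeta}g-\frac1{\sqrt g}\ge\frac{7q\zeta}{8g},\qquad |\ell_2(x')|\le1+\frac{|x'-x_2|}{g}\quad\text{for all }x'\in[0,1].
\]
Replace $\epsilon_2$ by a copy $\epsilon_2'$ that is conditionally independent given $x_2$. By A1, $\E(|\epsilon_2-\epsilon_2'|^p\mid x_2)\ge c$. The fit at $x$ keeps its law and changes by $(\epsilon_2'-\epsilon_2)\ell_2(x)$. This proves the first inequality.

For the second, also replace the data of the nonsampled unit by an independent copy, with auxiliary value $X'$. The four resulting versions of $T$ have the same law, and their mixed difference is $(\epsilon_2-\epsilon_2')\{\ell_2(X)-\ell_2(X')\}$. Hence this product has $L^p$ norm at most $4\|T\|_p$. On $\cA(X)$, the event $0\le X'-x_2\le q\zeta/2$ has conditional probability at least $f_0q\zeta/2$. On it, $\ell_2(X)-\ell_2(X')\ge q\zeta/(4g)$. This proves \eqref{eq:low}.

\paragraph{Step 5: Nonexistence of moments.}
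Let $d=0$, fix $x_0\in(0,1)$, and put $\zeta=x_0/2$. Take $x\in[x_0,1)$, $x_1\in[x_0/4,x_0/3]$ and $0<g<g_0$, with $g_0$ small. By \eqref{eq:D}, $k_x$ is bounded below on $[x_0/8,x_0/2]$, uniformly in $x$.

Place the other $n-2$ sample points in one of two ways. If they all lie in $[x_1-g,x_1)$, then all weights are comparable and all distances are at most $2g$. If $\kappa_0>0$ and they all lie below $(x_0/8)g^{2\beta/(\kappa_0x)}$, then $k_x\le Cg^2$ at each of them, by \eqref{eq:D}. In either case \eqref{eq:Delta} shows that $q_{12}$ exceeds a constant $q>0$, so $\cA(x)$ occurs when $g_0$ is small enough. Consequently,
\[
\E\{g^{-p};\cA(x)\}\ge c\int_0^{g_0}g^{n-2-p}\,dg+c\,\one_{\{\kappa_0>0\}}\int_0^{g_0}g^{2\beta(n-2)/(\kappa_0x)-p}\,dg .
\]

For the pointwise statement, reflect the interval if necessary so that $\kappa(x)=\kappa_0x$, and take $x_0=x$. The right side is infinite at $p=\alpha(x)$.

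For $T$, reflect so that $\kappa=\kappa_0$, and take $p=\alpha$. If $\alpha=n-1$, the first integral is infinite. Otherwise the second is at least $c/(1-x)$, which is not integrable over $[x_0,1)$. In both cases \eqref{eq:low} gives $\E|T|^\alpha=\infty$. Higher moments are then infinite as well.
\end{proof}

In the lemmas we assume A1--A3 and B1--B3. Inequalities hold for all large $N$, with constants that do not depend on $N$, $s$ or $x$. We call $t$ \emph{inward} from $x$ if $|t-x|\le1/4$ and either $x\le1/2$ and $t>x$, or $x>1/2$ and $t<x$.

\begin{lemma}\label{lem:kernel}
Write $\omega=\omega(x)$. Then $k_x(t)\le Ce^{-c|t-x|/\omega}$. For $t$ inward from $x$, we have $k_x(t)\ge e^{-C|t-x|/\beta}$, and $k_x(t)\ge c$ if also $|t-x|\le\omega$. Finally, $c/\omega\le K_{x,h}(x)\le C/\omega$.
\end{lemma}

\begin{proof}
Put $v=|t-x|$ and $z=v/\omega$. Since $V$ is Lipschitz, $D(x,t)\ge v^2/\{2V(x)+Cv\}$. As $\beta V(x)\le\omega^2$ and $\beta\le\omega$, this gives $D(x,t)/\beta\ge z^2/(2+Cz)$, which proves the upper bound.

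For $u$ inward from $x$ we have $V(u)\ge c\{V(x)+|u-x|\}$, because the zeros of $V$ are simple. So for inward $t$, $D(x,t)\le Cv^2/\{V(x)+v\}$. This is at most $Cv$. For $v\le\omega$ it is also at most $C\omega^2/\{V(x)+\omega\}\le2C\beta$.

These bounds show that $\int_0^1k_x$ is of exact order $\omega$. The last claim follows from B2 and $\int_0^1K_{x,h}\le1$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $p>1$ and $\tau'>0$ satisfy $\liminf n\beta>(p-1)\tau'$ and $\psi:=\Psi(\tau',\rho)<\infty$. Let $s$ be any fixed set of $n$ or $n-1$ units.
\begin{enumerate}
\item[\rm(i)] $\E\Lambda_s(x)^p\le n^Ce^{n\psi}$.
\item[\rm(ii)] If $p=2$, $\psi=0$, $\beta\le L^2/n$ and $R=L^5/n$, then $\sum_{i\ne j}\E\{(RY_{ij})^2;\cN_{ij}\}\le n^{1/2}L^C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v_1=e^{\rho/(2\beta)}$. By Lemma~\ref{lem:kernel}, $w_j\le C/\beta\le Cn$, so \eqref{eq:cap} gives
\begin{equation}\label{eq:cap2}
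Y_{ij}\le Cn^{3/2}v_1\le n^2v_1 .
\end{equation}
If $\rho=0$, this proves (i). In that case \eqref{eq:tail} with $Q_x\le1$ also gives $\E(Y_{ij}^2;\cN_{ij})\le CRn^{3/2}$, which proves (ii).

Now let $\rho>0$, $1/n\le R\le1$ and $n'=|s|-2$. Choose $\gamma>p-1$ and $\theta\in(0,1/2)$ such that $(1-2\theta)\beta n'\ge\gamma\tau'$ for large $N$. Put $v_0=\max\{\lambda^{-1/(2\theta)},(nR)^{2/\theta}\}$, and consider a finite $v\in[v_0,v_1]$.

The inequality defining $Q_x(R/v)$ implies that either $|X-u|<Rv^{-\theta}$ or
\[
k_x(X)\le v^{2\theta-2}/\lambda\le v^{4\theta-2}.
\]
The second alternative implies $D(x,X)\ge r$, where $r=2(1-2\theta)\beta\log v\le\rho$. By the definition of $\psi$, we have $H_x(r)\le e^{\psi-r/(2\tau')}\le e^\psi v^{-\gamma/n'}$. For large $N$ we also have $\gamma/n'\le\theta/2$, and $Rv^{-\theta/2}\le1/n$ because $v\ge v_0$. Hence
\[
Q_x(R/v)\le2f_1Rv^{-\theta}+e^\psi v^{-\gamma/n'}\le e^\psi v^{-\gamma/n'}(1+2f_1/n).
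\]
Substitution in \eqref{eq:tail} gives $\Pp(RY_{ij}>v,\cN_{ij})\le CR^2e^{n\psi}v^{-1-\gamma}$.

Suppose that $v_0\le v_1$. Integrate this tail bound, using $\Pp(\cN_{ij})\le CR^2$ below $v_0$ and \eqref{eq:cap2} above $v_1$. The result is
\[
\E\{(RY_{ij})^p;\cN_{ij}\}\le CR^2\big\{v_0^p+e^{n\psi}\big(1+n^{2p}v_1^{p-1-\gamma}\big)\big\},
\]
where the term containing $v_1$ is absent if $\rho=\infty$.

For (i), take $R=1$, so that $v_0\le n^C$. If $v_1<v_0$, use \eqref{eq:cap2} instead of the last display. For (ii), $v_0\le L^C$, while $v_1\ge\exp\{\rho n/(2L^2)\}$ exceeds every power of $n$. The sum over pairs is then at most $(nR)^2L^C\le L^C$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $p>1$ and $\limsup n\beta\le\tau$, with $0<\tau<\infty$. Then
\[
\liminf n^{-1}\log\E|T|^p\ge\Psi\{\tau/(p-1),\rho\}.
\]
If $\Psi(\tau,\rho)>0$, then also $\liminf n^{-1}\log\mathrm{MISE}\ge\Psi(\tau,\rho)$.
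\end{lemma}

\begin{proof}
Resampling the error of a nonsampled unit shows that $\E|T|^p\ge c$. This covers $r=0$ in \eqref{eq:tauc}. The function $D(x,\cdot)$ is strictly monotone on each side of $x$, so $D(x,X)$ has no atoms. Hence $H_x(r)$ is continuous in $x$, by dominated convergence. It therefore suffices to treat $x^*\in(0,1)$ and $0<r\le\rho$ with $H:=H_{x^*}(r)>0$.

Fix $\theta\in(0,r/3)$. Choose a compact $F\subset(0,1)$ on which $D(x^*,\cdot)>r$ and such that $\Pp(X\in F)\ge e^{-\theta}H$. Then choose $\zeta>0$ such that $J=[x^*-3\zeta,x^*+3\zeta]\subset(0,1)$, with $D>r$ on $J\times F$ and $D<\theta$ on $J\times J$. In particular, $J$ and $F$ are disjoint. Put $g_n=e^{-(r-3\theta)/(2\beta)}$. In the notation of Step~4, consider the event
\[
x_1\in[x^*-2\zeta,x^*-\zeta],\quad g\in[g_n,2g_n],\quad X\in[x^*+\zeta,x^*+2\zeta],\quad x_l\in F\ \text{ for }l\in s\setminus\{1,2\}.
\]
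Its probability is at least $cg_n(e^{-\theta}H)^{n-2}$.

On this event, divide \eqref{eq:Delta} at the target $X$ by $K_{X,h}(X)^2$, which is bounded below by Lemma~\ref{lem:kernel}. The pair $(1,2)$ contributes at least $e^{-2\theta/\beta}g_n^2=e^{-(r-\theta)/\beta}$. Since $d\le\delta e^{-r/\beta}$, all other terms together contribute at most $Cn^2e^{-r/\beta}$. As $n^2e^{-\theta/\beta}\to0$, the event $\cA(X)$ occurs with $q=1/2$ for large $N$.

By \eqref{eq:low}, $\E|T|^p\ge cg_n^{1-p}(e^{-\theta}H)^{n-2}$. The first inequality in \eqref{eq:low}, integrated against $f$, gives the same bound with $p=2$ for the MISE. Take logarithms, divide by $n$, let $N\to\infty$, and then let $\theta\downarrow0$.
\end{proof}

A superscript $0$ now denotes a quantity computed with $d=0$. We write $z_i=(x_i-x)/\omega(x)$.

\begin{lemma}\label{lem:good}
Suppose that $\liminf n\beta>0$. Every point of $\cB$ lies within $CL^4/n$ of $\{0,1\}$, and $\cB$ is empty unless $\beta<L^2/n$. For each fixed set $s$ of $n$ or $n-1$ units and each $x$, there is an event $\cG_s(x)$, determined by $(x_i)_{i\in s}$ and of probability at least $1-e^{-cL^2}$, on which the following hold.
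\begin{enumerate}
\item[\rm(i)] Let $x\notin\cB$ and $\omega=\omega(x)$. For $s$, and for every set obtained from it by adding or deleting one unit,
\begin{equation}\label{eq:reg}
\begin{gathered}
|\mh^0(x)|\le C_*,\qquad |\ell_i^0(x)|\le C/(n\omega),\qquad |\mh(x)-\mh^0(x)|\le C/n,\\
\E[\{\mh^0(x)-m(x)\}^2\mid x_1,\dots,x_N]\le C\{\omega^2+1/(n\omega)\},
\end{gathered}
\end{equation}
where $C_*$ is a constant. For $j\in s$, $|\mh_s^0(x)-\mh_{s_j}^0(x)|\le Ck_x(x_j)(1+z_j^2)/(n\omega)$.
\item[\rm(ii)] Let $x\in\cB$ and $R=L^5/n$. At most $L^6$ sample points lie within $R$ of $x$, and $\Lambda_s(x)\le3+\sum_{i\ne j}RY_{ij}\one_{\cN_{ij}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x\in\cB$, then $n\beta<L^2$ and $n^2\beta V(x)<L^4$. Since $V(x)\ge cx(1-x)$, the first assertions follow.

(i) Put $\bz_i=(1,z_i)^\top$, $c_i=k_x(x_i)/(n\omega\pi_i)$ and $M=\sum_ic_i\bz_i\bz_i^\top$. Consider the interval of length $\omega$ running inward from $x$. Let $\cG_s(x)$ be the event that its first and last thirds each contain at least $cn\omega$ sample points, and that $\operatorname{tr}M\le C$. By Lemma~\ref{lem:kernel}, the variables $k_x(x_i)(1+z_i^2)$ are bounded and have mean at most $C\omega$. For suitable constants, Chernoff's inequality gives $\Pp\{\cG_s(x)^c\}\le e^{-cn\omega}\le e^{-cL^2}$.

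On $\cG_s(x)$, match points of the first third with points of the last. Each pair contributes at least $c/(n\omega)$ times the identity to $M$. So the eigenvalues of $M$ lie in $[c,C]$. Adding or deleting a unit changes $M$ by $O(L^{-2})$, and the same remains true with other constants.

The local coefficient vector $\vartheta=M^{-1}\sum_ic_i\bz_iy_i$ is therefore bounded. Its first entry is $\mh^0(x)$, and $|\ell_i^0|\le Cc_i|\bz_i|\le C/(n\omega)$. It follows that $\sum_i(\ell_i^0)^2\le C/(n\omega)$ and $\sum_i|\ell_i^0||x_i-x|\le C\omega$. Since $\sum_i\ell_i^0=1$ and $m$ is Lipschitz, the conditional bound in \eqref{eq:reg} follows.

By Lemma~\ref{lem:kernel}, $S_2\le S_0\le Cn$ and $\Delta^0=\{n\omega K_{x,h}(x)\}^2\omega^2\det M\ge c$. Formula \eqref{eq:fit} gives $\mh=(\Delta^0\mh^0+d\sum_iw_iy_i)/\Delta$, so $|\mh-\mh^0|\le Cdn\le C/n$. The deletion bound follows from $M(\vartheta-\vartheta')=c_j\bz_j(y_j-\bz_j^\top\vartheta')$, where $\vartheta'$ is the coefficient vector for $s_j$.

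(ii) Consider the interval of length $L^2/n$ running inward from $x$. Let $\cG_s(x)$ be the event that its first and last thirds each contain a sample point, and that at most $L^6$ sample points lie within $R$ of $x$. Its complement has probability at most $e^{-cL^2}$.

On $\cG_s(x)$, Lemma~\ref{lem:kernel} and $n\beta\ge c$ give $\Delta\ge K_{x,h}(x)^2e^{-CL^2}$. A point farther than $R$ from $x$ has $|z_i|\ge L^3$, hence $k_x(x_i)\le Ce^{-cL^3}$. The pairs that contain such a point contribute at most $Cn^2e^{CL^2-cL^3}\le1$ to $\Lambda_s(x)$.
\end{proof}

The last lemma uses the leave-one-out stability argument of \citet{DW}; see also \citet{Bayle}.

\begin{lemma}\label{lem:stab}
Suppose that $\liminf n\beta>0$. Let $\widetilde m_s$ be $\mh_s^0$ truncated to $[-C_*,C_*]$, and let $\varphi_s=(\widetilde m_s-m)\one_{\cB^c}$. Then, averaging also over $s$,
\[
\E\Big\{\sum_{j\in U}a_j\varphi_s(x_j)\Big\}^2=o(n).
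\]
\end{lemma}

\begin{proof}
Write $\langle\varphi\rangle=\int\varphi f$. The functions $\varphi_s$ are uniformly bounded, and truncation has no effect where \eqref{eq:reg} holds. By Lemma~\ref{lem:kernel}, $\E\{k_x(x_j)^2(1+z_j^2)^2\}\le C\omega(x)$. So Lemma~\ref{lem:good}(i) gives, for any fixed set $s$ of $n$ or $n-1$ units and any $j\in U$,
\begin{equation}\label{eq:two}
\E\langle\varphi_s^2\rangle\le C(\beta+L^{-2})=o(1),\qquad \E\langle(\varphi_s-\varphi_{s_j})^2\rangle\le\frac C{nL^2}.
\end{equation}
Put $\chi_j=\varphi_{s_j}(x_j)-\langle\varphi_{s_j}\rangle$ and decompose
\[
\varphi_s(x_j)=\langle\varphi_s\rangle+\langle\varphi_{s_j}-\varphi_s\rangle+\chi_j+\{\varphi_s(x_j)-\varphi_{s_j}(x_j)\}.
\]
We multiply by $a_j$, which is bounded, and show that each of the four sums has second moment $o(n)$.

For the first sum, use the first bound in \eqref{eq:two} given $s$, and then $\E_{\rm des}(\sum_ja_j)^2=O(N)$ from B1. For the second, Minkowski's inequality and \eqref{eq:two} give the bound $CN^2/(nL^2)$.

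For the third, let $i\ne j$, and let $\chi_i^j$ be $\chi_i$ computed from $s\setminus\{i,j\}$. Both $\chi_i$ and $\chi_i^j$ have mean zero given the data of all units other than $i$. Moreover, $\chi_i^j$ does not involve unit $j$. Hence
\[
|\E\chi_i\chi_j|=|\E(\chi_i-\chi_i^j)(\chi_j-\chi_j^i)|\le C/(nL^2).
\]
Together with $\E\chi_j^2=o(1)$, this gives $o(n)$.

In the fourth sum only $j\in s$ contribute. Let $E_j=\{x_j\notin\cB\}\cap\cG_{s_j}(x_j)$. The terms for which $E_j$ fails have a sum with second moment at most $Cn^2e^{-cL^2}$. On $E_j$, \eqref{eq:loo} with $d=0$ and \eqref{eq:reg} give
\[
\varphi_s(x_j)-\varphi_{s_j}(x_j)=b_j\epsilon_j-b_j\varphi_{s_j}(x_j),\qquad 0\le b_j\le C/\{n\omega(x_j)\}\le CL^{-2}.
\]
The factors $b_j\one_{E_j}$ depend only on the auxiliary values. So $\sum_ja_jb_j\one_{E_j}\epsilon_j$ has second moment at most $CnL^{-4}$. Finally, $(n\omega)^2\ge cnx(1-x)$, and \eqref{eq:reg} gives
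\[
\E\{b_j^2\varphi_{s_j}(x_j)^2;E_j\}\le\frac C{n^2}+C\int_{\cB^c}\frac{dx}{(n\omega)^3}
\le\frac C{n^2}+\frac C{L^2}\int_0^1\min\Big\{1,\frac1{nx(1-x)}\Big\}dx\le\frac C{nL}.
\]
By Minkowski's inequality, the remaining sum has second moment at most $Cn/L$.
\end{proof}

\end{document}
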